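# Generic linear convergence of the stochastic proximal point algorithm without interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence of random projection and stochastic proximal point (SPP) methods is usually derived from strong convexity, or from a regularity condition together with a minimizer shared by all components. We prove that almost every problem needs neither. Take closed convex components on $\mathbb R^n$, possibly including infinitely many or inconsistent constraints, and any constant stepsize. Under a moment condition, for Lebesgue-almost every linear tilt that leaves the smoothed problem bounded below, SPP has a unique stationary trajectory, and every run converges to it almost surely at a linear rate. For finite sums of semialgebraic functions the rate is also linear in quadratic mean. The results extend to random iterations of averaged maps, including stochastic gradient descent on smooth convex losses. The exceptional null set cannot be removed, even for constrained least squares in the plane.

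**Keywords:** stochastic proximal point, random projections, linear regularity, constant stepsize, generic linear convergence

## 1. Introduction

A convex feasibility problem asks for a point in the intersection $X$ of closed convex sets $\{X_\xi\}_{\xi\in\Omega}$. Stochastic alternating projections (SAP) solve it by the iteration $x^{k+1}=\pi_{X_{\xi_k}}(x^k)$. They converge linearly when the sets are *linearly regular*, that is, $\mathbb E[\mathrm{dist}^2_{X_\xi}(x)]\ge\sigma\,\mathrm{dist}_X^2(x)$ [18, 19]. For the more general model

$$\min_{x\in\mathbb R^n}\;F(x):=\mathbb E[F(x;\xi)],\tag{1}$$

the projection becomes a proximal step, which gives the SPP scheme

$$x^{k+1}=\arg\min_z\;F(z;\xi_k)+\frac1{2\mu_k}\|z-x^k\|^2 .$$

Pătraşcu [20] unified the two methods through a *weak linear regularity* condition. It yields the rate $\mathcal O(1/k)$ with decreasing stepsizes. With a constant stepsize it can yield a linear rate under *interpolation*, when the components share their minimizers.

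Without interpolation, constant-stepsize iterates keep fluctuating, and the natural limit is a stationary trajectory. This leads to the following questions:

*Does SPP reach its stationary regime at a linear rate without interpolation or strong convexity? How common is the regularity that such a rate requires?*

We answer them by placing (1) in the family of tilted problems with components $F(\cdot;\xi)-\langle v,\cdot\rangle$, $v\in\mathbb R^n$. Our contributions are:

$(i)$ We extend linear regularity from a common minimizer to a stationary trajectory, and prove that it holds for almost every tilt for which the smoothed problem is coercive (Theorem 2.4).

$(ii)$ We deduce our main result: for these tilts, constant-stepsize SPP converges almost surely at a linear rate (Theorem 4.2). No growth condition, smoothness, constraint qualification, noise density or bound on the stepsize is assumed.

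$(iii)$ For semialgebraic components with bounded noise, such as constrained regression, lasso and support vector machines on finite data, we prove linear convergence in quadratic mean, and hence in Wasserstein distance (Theorem 4.4).

$(iv)$ We show that the condition of [20] also holds locally for almost every tilt that admits square-integrable multipliers (Theorem 2.5). By itself it does not imply a linear rate beyond interpolation (Section 5).

The rate constants depend on the tilt and are not explicit.

### 1.1. Related work

For strongly convex models, constant-stepsize SPP converges linearly to a neighborhood of the minimizer [21, 22]. Linear rates under interpolation appear in [3, 20]. The concentration of invariant measures as the stepsize vanishes is studied in [4].

Geometric convergence to an invariant law is classical for random maps that contract on average [8]. It is known for stochastic gradient descent (SGD) under strong convexity [9, 16], and for convex problems with added Gaussian noise [2]. In our setting every finite composition may have Lipschitz constant one, and the noise may take finitely many values.

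The closest results are those of Hermer, Luke and Sturm. In [14, Theorem 2.9] they prove that random iterations of averaged maps converge in law whenever an invariant measure exists, with no rate. In [15, Corollary 2.7] they obtain a linear rate by assuming metric subregularity of a transport discrepancy on the space of measures. We establish the regularity we need rather than assume it. Our Lemmas 2.2 and 3.1 are preparatory and close in spirit to [14].

The deterministic proximal point method converges linearly for almost every tilt, by the rate of Rockafellar [23] and the differentiability theorem of Mignot [17]. See [10] for other generic properties under tilting. That argument examines the objective at its minimizer. Constant-stepsize SPP instead sees the components along a law that moves with the tilt and may be carried by a Cantor set. Our proof therefore has to differentiate the stationary trajectory itself. One step imitates the use of Minty's parametrization in the proof of Mignot's theorem in [1]. To our knowledge, generic linear convergence has not been proved before in this stochastic setting.

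**Notations.** We write $\pi_X$, $\mathrm{dist}_X$ and $\mathbb I_X$ for the projection, distance and indicator function of $X$. For a Lipschitz map $T$, $\partial T$ is its Clarke Jacobian. The samples form a two-sided i.i.d. sequence $\omega=(\xi_k)_{k\in\mathbb Z}$ in a standard Borel space $\Omega$, and $\theta$ is the shift, $(\theta\omega)_k=\xi_{k+1}$. In $\mathbb R^n$, "almost every" (a.e.) refers to Lebesgue measure.

### 1.2. Problem formulation

Let $F_\mu(x;\xi)$ and $z_\mu(x;\xi)$ be the optimal value and the minimizer of $z\mapsto F(z;\xi)+\frac1{2\mu}\|z-x\|^2$. Put $F_\mu(x)=\mathbb E[F_\mu(x;\xi)]$.

**Assumption 1.1.** $F(x;\xi)$ is a proper convex normal integrand, $\mathbb E\|z_\mu(0;\xi)\|^2<\infty$, and $\mathbb E|F_\mu(0;\xi)|<\infty$.

The relevant tilts form the open convex set

$$\mathcal V=\{v:\ F_\mu-\langle v,\cdot\rangle\text{ is coercive}\}.$$

**Remark 1.** Assumption 1.1 holds for every finite $\Omega$. It also holds if, at some point, $F(x;\cdot)$ is integrable and has a square-integrable subgradient $g$, as assumed in [20], because then $\|z_\mu(x;\xi)-x\|\le\mu\|g(\xi)\|$. Inconsistent constraints, for which $F\equiv+\infty$, are allowed.

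The set $\mathcal V$ is the interior of the domain of the conjugate of $F_\mu$. Hence a.e. tilt outside $\mathcal V$ makes $F_\mu-\langle v,\cdot\rangle$ unbounded below. If $F$ is proper, then $F$ and $F_\mu$ have the same recession function, so $F$ may replace $F_\mu$ in the definition of $\mathcal V$.

We work with the more general recursion

$$x^{k+1}=T_k(x^k)+u,\qquad T_k=T(\cdot;\xi_k),\qquad u\in\mathbb R^n,\tag{2}$$

and write $R=I-T$ and $R_k=I-T_k$.

**Assumption 1.2.** $T$ is jointly measurable and $\mathbb E\|T(0;\xi)\|^2<\infty$. There is $a\in(0,1]$ such that, for all $\xi,x,x'$,

$$\|Tx-Tx'\|^2+a\|Rx-Rx'\|^2\le\|x-x'\|^2.\tag{3}$$

Inequality (3) is equivalent to

$$(1+a)\|Rx-Rx'\|^2\le2\langle Rx-Rx',x-x'\rangle.\tag{4}$$

Thus $R$ is monotone and $2$-Lipschitz. By Jensen's inequality, $\bar R=\mathbb E[R(\cdot;\xi)]$ also satisfies (4). We denote by $\mathcal U$ the interior of the range of $\bar R$. Assumption 1.2 is in force whenever (2) is discussed. SPP is the case $T=z_\mu$, $u=\mu v$, $\mathcal U=\mu\mathcal V$ (see Section 3).

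## 2. Linear regularity along stationary paths

**Definition 2.1.** A *stationary path* for $u$ is a sequence $y^k(\omega)=y^0(\theta^k\omega)$, with $y^0$ measurable, that satisfies (2) almost surely.

Under interpolation, a shared minimizer is a constant stationary path. In general we have the following.

**Lemma 2.2.** *Every $u\in\mathcal U$ has a stationary path such that $\mathbb E\|y^0\|<\infty$ and $y^0$ depends only on $(\xi_j)_{j<0}$. If $T(0;\xi)$ is bounded, there are also $x^*\in\mathbb R^n$, $t,b>0$ and $\lambda\in(0,1)$ such that $W(x)=e^{t\|x-x^*\|}$ satisfies*

$$\mathbb E[W(T(x;\xi)+u)]\le\lambda W(x)+b\quad\forall x,\qquad\mathbb E[W(y^0)]<\infty.\tag{5}$$

*Proof.* See the Appendix. ∎

Given a stationary path, put

$$g_k(d)=R_k(y^k+d)-R_k(y^k).$$

For any trajectory of (2), the error $d^k=x^k-y^k$ satisfies

$$d^{k+1}=d^k-g_k(d^k),\qquad\|d^{k+1}\|^2+a\|g_k(d^k)\|^2\le\|d^k\|^2.\tag{6}$$

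The maps $I-g_k$ are nonexpansive and all fix $0$. Seen from the stationary path, every problem is therefore an interpolation problem.

**Definition 2.3.** A stationary path is *linearly regular* if there are $L\in\mathbb N$ and $\sigma,\delta>0$ such that, with positive probability,

$$\sum_{k=0}^{L-1}\|g_k(d)\|^2\ge\sigma\|d\|^2\qquad\text{for all }\|d\|\le\delta.\tag{7}$$

For SAP with $X=\{x^*\}$ and $y^k=x^*$, the left side is $\sum_k\mathrm{dist}^2_{X_{\xi_k}}(x^*+d)$. In that case (7) is local linear regularity of the sampled sets.

### 2.1. Problems satisfying the regularity properties

The central result of the paper is that this property is generic.

**Theorem 2.4.** *For a.e. $u\in\mathcal U$, the stationary path is unique and linearly regular.*

*Proof.* See the Appendix. ∎

The proof has two parts. First, $\mathbb E[y^0]$ is a monotone function of $u$, and this forces the derivative of $y^L-y^0$ with respect to $u$ to be $o(L)$. Second, if (7) failed in some direction, a change of $u$ in that direction would accumulate undamped for $L$ steps and produce a derivative of size $L$.

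The condition of [20] is generic for a simpler reason. Let $F^v=F-\langle v,\cdot\rangle$, and let $F^v_\mu$ be the expected envelope of the tilted components. Call $v$ *admissible* if there are $x_v\in\operatorname{dom}F$ and a square-integrable selection $h_v(\xi)\in\partial F(x_v;\xi)$ with $\mathbb E[h_v]=v$. This is the multiplier assumption of [20] for the tilted problem.

**Theorem 2.5.** *Let Assumption 1.1 hold. For a.e. admissible $v$ there are $\sigma,\beta>0$ such that, for all $\mu>0$ and all $x$,*

$$F^v_\mu(x)-\min F^v+\beta\mu\ \ge\ \sigma\min\{\|x-x_v\|^2,\|x-x_v\|\}.\tag{8}$$

*If $\liminf_{\|x\|\to\infty}F_{\mu_0}(x)/\|x\|^2>0$ for some $\mu_0$, then for $\mu\le\mu_0$ the right side may be replaced by $\sigma\|x-x_v\|^2$, after decreasing $\sigma$.*

*Proof.* See the Appendix. ∎

Since $\inf F^v_\mu\le\min F^v$, the last conclusion gives the weak linear regularity inequality of [20] for $\mu\le\mu_0$. The growth hypothesis holds, for example, if $\operatorname{dom}F(\cdot;\xi)$ is bounded with positive probability.

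## 3. Stochastic proximal point algorithm

On the tilted problem, the method takes the following form.

> **SPP** $(x^0,\{\mu_k\},v)$. For $k\ge0$:
> 1. Draw $\xi_k$ independently of the past.
> 2. Set $x^{k+1}=z_{\mu_k}(x^k+\mu_kv;\xi_k)$.

Recursion (2) covers it, together with several related schemes.

$(i)$ *SPP with $\mu_k=\mu$.* The points $x^k+\mu v$ satisfy (2) with $T=z_\mu$, $a=1$ and $u=\mu v$. Here $\bar R=\mu\nabla F_\mu$, so $\mathcal U=\mu\mathcal V$.

$(ii)$ *SGD on convex $L_f$-smooth losses, with $\mu<2/L_f$.* Take $T=I-\mu\nabla f(\cdot;\xi)$ and $a=\min\{1,2/(\mu L_f)-1\}$. Again $u=\mu v$, and $\mathcal U$ corresponds to the coercive tilts.

$(iii)$ *Other schemes.* Resolvents of random maximal monotone operators have $a=1$. A proximal step followed by a random projection, as in [21], has $a=1/2$.

The only obstacle to attraction is a translate of the stationary path.

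**Lemma 3.1.** *Let $(y^k)$ be a stationary path such that $(y^k+d)$ is not a stationary path for any $d\ne0$. Then, almost surely, $x^k-y^k\to0$ uniformly for $x^0$ in bounded sets. In particular, the stationary path is unique.*

*Proof.* By hypothesis, the continuous function $d\mapsto\mathbb E\|g_0(d)\|$ is positive for $d\neq0$. Let $2\varepsilon_j$ be its minimum on $K_j=\{1/j\le\|d\|\le j\}$. The maps $g_i$ are $2$-Lipschitz, so Birkhoff's ergodic theorem applies uniformly on $K_j$. Hence, for some $L_j$, the event

$$\min_{d\in K_j}\frac1{L_j}\sum_{i<L_j}\|g_{k+i}(d)\|\ge\varepsilon_j\tag{9}$$

has positive probability. By ergodicity, almost surely, for every $j$ it occurs for infinitely many $k$.

Fix such an $\omega$ and any $x^0$. By (6), $\|d^k\|$ is nonincreasing and $d^k-d^{k+1}=g_k(d^k)\to0$. Therefore $g_{k+i}(d^k)\to0$ for each fixed $i$. By (9), $d^k$ cannot stay in any $K_j$, so $d^k\to0$. The convergence is uniform on bounded sets because $x^0\mapsto x^k$ is nonexpansive.

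The difference of two stationary paths is stationary and tends to zero, so it vanishes. ∎

## 4. Convergence rates of SPP for almost every tilt

### 4.1. Sublinear convergence rate

**Corollary 4.1.** *Under the growth hypothesis of Theorem 2.5, for a.e. admissible $v$, SPP with $\mu_k=\min\{\mu_0,1/(\sigma k)\}$ satisfies $\mathbb E\|x^k-x_v\|^2=\mathcal O(1/k)$.*

*Proof.* As in [20], strong convexity of the proximal subproblem gives

$$\mathbb E\|x^{k+1}-x_v\|^2\le\mathbb E\|x^k-x_v\|^2-2\mu_k\mathbb E[F^v_{\mu_k}(x^k)-\min F^v].$$

By Theorem 2.5, for large $k$ the right side is at most $(1-2/k)\,\mathbb E\|x^k-x_v\|^2+2\beta/(\sigma k)^2$. The claim follows by induction. ∎

### 4.2. Linear convergence rate

**Theorem 4.2.** *For a.e. $u\in\mathcal U$ there is $c>0$ such that, almost surely, for every bounded set $K$,*

$$\limsup_{k\to\infty}\frac1k\log\sup_{x^0\in K}\|x^k-y^k\|\le-c,$$

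*where $(y^k)$ is the unique stationary path. The law of $y^0$ is the only invariant probability of (2).*

*In particular, under Assumption 1.1, SPP with constant stepsize $\mu$ converges linearly to its stationary path for a.e. $v\in\mathcal V$.*

*Proof.* Take $u$ as in Theorem 2.4. Let $G$ be the event (7) and $p=\mathbb P(G)>0$. By (6) and the Lipschitz property,

$$\|g_k(d^0)\|\le\|g_k(d^k)\|+2\|d^k-d^0\|\le2\sum_{j<L}\|g_j(d^j)\|\qquad(k<L).$$

Hence, on $G$ and for $\|d^0\|\le\delta$,

$$\sigma\|d^0\|^2\le4L^2\sum_{j<L}\|g_j(d^j)\|^2\le\frac{4L^2}a\left(\|d^0\|^2-\|d^L\|^2\right).$$

This gives $\|d^L\|\le e^{-a\sigma/(8L^2)}\|d^0\|$.

By Lemma 3.1, eventually $\|d^k\|\le\delta$ for all $x^0\in K$. By Birkhoff's theorem, the times $k$ with $\theta^k\omega\in G$ have density $p$. Among them, select greedily times at least $L$ apart. These have lower density at least $p/L$. Each sufficiently late selected time starts a block that contracts the error by the factor above, and no step increases the error. The rate follows with $c=pa\sigma/(8L^3)$.

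Finally, draw $x^0$ from any invariant law, independently of $\omega$. Since $x^k-y^k\to0$, this law equals that of $y^0$. ∎

**Remark 2.** In proving the rate, independence is used only in Lemma 2.2; the rest needs only ergodicity. Suppose that $(\xi_k)$ is stationary and ergodic, and that $\sup_k\mathbb E\|x^k\|^2<\infty$ for $x^0=0$ and each $u$ in an open set. The map $y\mapsto T_{-1}(y\circ\theta^{-1})+u$ is then nonexpansive on $L^2$ and has a bounded orbit. Such a map has a fixed point [5], which is an integrable stationary path. So the linear rate holds for a.e. $u$ in that set. This covers Markov sampling and, with a uniformly random phase, cyclic order and reshuffling.

We now turn to the quadratic mean. Call a map *tame* if it is $C^1$ or definable in an o-minimal structure, for instance semialgebraic. The proximal map of a definable convex function is definable.

**Lemma 4.3.** *Suppose that each $T(\cdot;\xi)$ is tame. For a.e. $u\in\mathcal U$ there are $L\in\mathbb N$, $\delta>0$ and $\kappa<1$ such that, with positive probability, $x^0\mapsto x^L$ is $\kappa$-Lipschitz on the ball of radius $\delta$ about $y^0$.*

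*Proof.* See the Appendix. ∎

**Theorem 4.4.** *Suppose that $T(0;\xi)$ is bounded, as it is for finite $\Omega$. For a.e. $u\in\mathcal U$ there is $q\in(0,1)$ such that, for every $x^0$,*

$$\mathbb E\|x^k-y^k\|^2=\begin{cases}\mathcal O(q^k)&\text{if each }T(\cdot;\xi)\text{ is tame},\\ \mathcal O(q^{\sqrt k})&\text{in general.}\end{cases}$$

*The same bounds hold for the squared $2$-Wasserstein distance between the law of $x^k$ and the invariant law.*

*Proof.* We use a standard drift and coupling argument; compare [13]. Let $\mathcal F_k=\sigma(\xi_j:j<k)$ and $Z_k=W(x^k)+W(y^k)\ge2$. Put

$$\lambda_1=\frac{1+\lambda}2,\qquad\ell=\frac{4b}{1-\lambda},\qquad A=\frac{1+b}{\lambda_1}.$$

By (5), $\mathbb E[Z_{k+1}\mid\mathcal F_k]$ is at most $\lambda_1Z_k$ if $Z_k>\ell$, and at most $\lambda_1AZ_k$ otherwise. With $n_k=\#\{0\le j<k:Z_j\le\ell\}$, the process $Z_k\lambda_1^{-k}A^{-n_k}$ is therefore a supermartingale. Choose $\gamma>0$ with $\lambda_1A^\gamma<1$. Since $\|d^k\|^2\le CZ_k$ for a constant $C$,

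$$\mathbb E\left[\|d^k\|^2;\ n_k\le\gamma k\right]\le C(\lambda_1A^\gamma)^k\,\mathbb E[Z_0].\tag{10}$$

The same estimate for $Z_k$ shows that $n_k\to\infty$ almost surely.

Fix $N$. Let $\tau_1$ be the first time with $Z\le\ell$, and $\tau_{i+1}$ the first such time from $\tau_i+N$ on. At these times both trajectories lie in the ball $K=\{W\le\ell\}$. The $N$ maps applied from time $\tau_i$ are independent of $\mathcal F_{\tau_i}$. If $n_k>\gamma k$, at least $m=\lfloor\gamma k/N\rfloor-1$ of these blocks are complete by time $k$.

*Tame case.* Let $\Lambda_N\le1$ be the Lipschitz constant of $x^0\mapsto x^N$ on $K$. The block argument of Theorem 4.2, applied to the event of Lemma 4.3, shows that $\Lambda_N\to0$ almost surely. Choose $N$ with $\mathbb E[\Lambda_N^2]\le1/2$. Then

$$\mathbb E\left[\|d^k\|^2;\ n_k>\gamma k\right]\le2^{-m}\,\mathbb E\|d^0\|^2 .$$

*General case.* By Theorem 4.2, for large $N$ a block maps $K$ to a set of diameter at most $e^{-cN/2}$ with probability at least $1/2$. Hence

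$$\mathbb E\left[\|d^k\|^2;\ n_k>\gamma k\right]\le e^{-cN}+2^{-m}\,\mathbb E\|d^0\|^2,$$

and we take $N=\lceil\sqrt k\rceil$.

Adding (10) proves both bounds. The Wasserstein bounds follow because $y^k$ has the invariant law. ∎

We do not know whether the bound $\mathcal O(q^k)$ requires tameness.

## 5. An exceptional tilt

The null set in Theorems 4.2 and 4.4 can be nonempty under weak linear regularity. On $\mathbb R^2$, take three equally likely components:

$$\tfrac12(x_1-1)^2,\qquad\tfrac12(x_1+1)^2,\qquad\mathbb I_X,\quad X=\{|x_2|\le1-x_1\}.$$

Here $\mathcal V=\mathbb R^2$ and the optimal set is $X^*=\{0\}\times[-1,1]$. By Hoffman's error bound there is $c_0>0$ such that

$$F_\mu(x)-\min F_\mu=\frac{x_1^2}{3(1+\mu)}+\frac{\mathrm{dist}_X^2(x)}{6\mu}\ge\frac{c_0}{1+\mu}\,\mathrm{dist}^2_{X^*}(x).$$

Thus weak linear regularity holds.

**Proposition 5.1.** *For $v=0$, $\mu=1$ and $x^0=(0,1)$, SPP converges almost surely to a stationary path $(y^k)$, but*

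$$\mathbb P\left(\|x^k-y^k\|\ge\frac1{4k}\right)\ge\frac34\qquad\forall k\ge1.$$

*Proof.* The first two components act by $x_1\mapsto(x_1\pm1)/2$. Let $\epsilon_j$ be the sign of the $j$-th most recent such step before time $k$. Then $y^k=(\sum_{j\ge1}2^{-j}\epsilon_j,\,0)$ lies in $X$ and is a stationary path.

If $x_2>1-x_1>0$, the projection lowers both coordinates by the same amount and replaces $x_2$ by $(x_2+1-x_1)/2\ge1-x_1$. Let $t^k$ start at $0$ and follow the signed steps, ignoring projections. By induction,

$$-1\le x_1^k\le t^k<1,\qquad\min_{i\le k}(1-t^i)\le x_2^k\le1.$$

Let $\ell_i$ count the plus steps before time $i$ since the last minus step, or since time $0$ if there was none. Then $1-t^i\ge2^{-\ell_i}$ and $\mathbb P(\ell_i\ge j)\le2^{-j}$. A union bound over $1\le i\le k$ gives $x_2^k\ge1/(4k)$ with probability at least $3/4$.

Arbitrarily long runs of plus steps followed by a projection occur infinitely often, so $x_2^k\downarrow0$. The difference $x_1^k-y_1^k$ is halved by each signed step, and its changes at projections are summable. It therefore tends to zero too. ∎

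For a.e. $v\in\mathbb R^2$, SPP on the same problem converges linearly in quadratic mean, by Theorem 4.4.

## 6. Appendix

Call a map $f:\mathcal U\to\mathbb R^n$ *Lusin smooth* if $\mathcal U$ is, up to a null set, a countable union of measurable sets on each of which $f$ agrees with a $C^1$ map on $\mathbb R^n$. The derivatives of these maps define $Df$ almost everywhere. Sums of Lusin smooth maps are Lusin smooth.

We use the following published facts.

**(F1)** A monotone map $M:\mathbb R^n\rightrightarrows\mathbb R^n$ is locally bounded on the interior of its domain. At a.e. interior point $u$, $M(u)$ is a singleton, and there is $C$ such that $M(u')$ lies within $C\|u'-u\|$ of it for $u'$ near $u$ ([17]; [24, Chapter 12]).

**(F2)** A Lipschitz map from a subset of $\mathbb R^n$ into a Hilbert space extends to $\mathbb R^n$ with the same constant (Kirszbraun's theorem).

**(F3)** Maps in $W^{1,2}_{\mathrm{loc}}$, in particular Lipschitz maps, are Lusin smooth, and $Df$ is their weak derivative [11, Section 6.6].

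**(F4)** For a Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^n$, there are countably many Borel sets on each of which $\Psi$ has a Lipschitz inverse, and $\Psi$ maps the complement of their union to a null set [12, 3.2.2 and 3.2.3].

**(F5)** A convex function has a second-order expansion at a.e. interior point of its domain (Alexandrov's theorem; [11, Section 6.4]).

**(F6)** Let $f$ be a real Lipschitz function that is definable or $C^1$, and let $\eta$ be an absolutely continuous curve. For a.e. $t$, $(f\circ\eta)'(t)=\langle\zeta,\eta'(t)\rangle$ for every $\zeta\in\partial f(\eta(t))$ [7, Theorem 5.8].

### Proof of Lemma 2.2

*Drift.* Choose $x^*$ with $\bar R(x^*)=u$. By (F1), $\bar R^{-1}(u)$ is bounded. So there is $r>0$ such that $\bar R(x^*+r\nu)\neq u$ for all unit vectors $\nu$. Put

$$\psi=\langle R(x^*+r\nu)-R(x^*),\nu\rangle\in[0,2r].$$

By (4) for $\bar R$ and compactness, $\mathbb E[\psi]\ge c_1>0$ uniformly in $\nu$.

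Let $x=x^*+h\nu$ with $h\ge r$. Put $\rho=R(x)-R(x^*)$ and $\eta=u-R(x^*)$. Then $\mathbb E[\eta]=0$, and $\langle\rho,\nu\rangle\ge\psi$ by monotonicity. Using $\|\eta-\rho\|^2\le(1+\frac a2)\|\rho\|^2+\frac3a\|\eta\|^2$ and (4),

$$\|T(x)+u-x^*\|^2=\|h\nu-\rho+\eta\|^2\le h^2+2h\left(\langle\eta,\nu\rangle-\frac a4\psi\right)+\frac3a\|\eta\|^2.\tag{11}$$

Consequently, for a constant $C$ and all $x$,

$$\mathbb E\|T(x)+u-x^*\|^2\le\|x-x^*\|^2-\frac{ac_1}2\|x-x^*\|+C.$$

Summing along a trajectory shows that the Cesàro averages of the laws of $x^k$ have bounded first moments. The chain is Feller, so a weak cluster point $\mathsf m$ is invariant and has a finite first moment.

*The path.* Build a stationary sequence $(X^k,\xi_k)_{k\in\mathbb Z}$ satisfying (2), with $X^k\sim\mathsf m$ and with $(\xi_j)_{j\ge k}$ independent of $(X^k,(\xi_j)_{j<k})$. Let $(\tilde X^k)$ be a conditionally independent copy given $\omega$.

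The sequence $\|X^k-\tilde X^k\|$ is stationary and nonincreasing, hence constant. By (3), $R_k(X^k)=R_k(\tilde X^k)$, so this vector is a function $p^k$ of $\omega$. The set $R_k^{-1}(p^k)$ is closed and convex, since $R_k$ is maximal monotone. It therefore contains $y^k:=\mathbb E[X^k\mid\omega]$. Thus

$$y^{k+1}=y^k-p^k+u=T_k(y^k)+u.$$

This path is integrable, and by independence $y^0$ depends only on $(\xi_j)_{j<0}$.

*Bounded noise.* If $T(0;\xi)$ is bounded, so is $\eta$. By (11),

$$\|T(x)+u-x^*\|-h\le\langle\eta,\nu\rangle-\frac a4\psi+\frac{3\|\eta\|^2}{2ah}.$$

For large $h$, the right side is uniformly bounded and has mean at most $-ac_1/8$. For small $t>0$, its moment generating function at $t$ is then at most some $\lambda<1$. For the remaining $x$, $W(T(x)+u)$ is bounded. This proves the first part of (5).

It follows that $\sup_k\mathbb E[W(x^k)]<\infty$, so $\int W\,d\mathsf m<\infty$. Jensen's inequality gives $\mathbb E[W(y^0)]<\infty$. ∎

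### An inequality for two trajectories

**Lemma 6.1.** *Let $(x^k)$ and $(\tilde x^k)$ satisfy (2) with the same maps and with parameters $u$ and $u'$. Put $e^k=x^k-\tilde x^k$ and $\Delta=u-u'$. For every $L\ge1$,*

$$\langle e^0,\ e^L-e^0-L\Delta\rangle\le\frac{L^3}a\|\Delta\|^2.\tag{12}$$

*Proof.* Let $\rho_k=R_k(x^k)-R_k(\tilde x^k)$. Since $e^{k+1}-\Delta=T_k(x^k)-T_k(\tilde x^k)$, inequality (3) gives

$$\|e^{k+1}\|^2-\|e^k\|^2\le2\langle e^{k+1},\Delta\rangle-\|\Delta\|^2-a\|\rho_k\|^2.\tag{13}$$

Insert $e^{k+1}=e^0+(k+1)\Delta-\sum_{j\le k}\rho_j$ on the right and sum over $k<L$:

$$\|e^L\|^2-\|e^0\|^2\le2L\langle e^0,\Delta\rangle+L^2\|\Delta\|^2+\sum_{j<L}\left(-2(L-j)\langle\rho_j,\Delta\rangle-a\|\rho_j\|^2\right).$$

Each term of the last sum is at most $L^2\|\Delta\|^2/a$. The left side is at least $2\langle e^0,e^L-e^0\rangle$. Since $L^2\le L^3/a$, (12) follows. ∎

### Proof of Theorem 2.4

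**Step 1: monotonicity and uniqueness.** Apply (13) to integrable stationary paths $y_u$ and $y_{u'}$, and average over $k<L$. The left side becomes $(\|e^L\|^2-\|e^0\|^2)/L$, which tends to zero in probability by stationarity. The right side of (13) has an integrable positive part, so Birkhoff's theorem gives

$$a\,\mathbb E\|R_0(y_u^0)-R_0(y_{u'}^0)\|^2\le2\left\langle\mathbb E[y_u^0]-\mathbb E[y_{u'}^0],\,u-u'\right\rangle.\tag{14}$$

Let $M(u)$ be the set of means of integrable stationary paths for $u$. It is monotone by (14) and nonempty on $\mathcal U$ by Lemma 2.2. Let $\mathcal U_0\subset\mathcal U$ be a Borel set of full measure on which the conclusion of (F1) holds.

For $u\in\mathcal U_0$, no nonzero translate of $y_u$ is a stationary path, because it would have a different mean. Lemma 3.1 now gives uniqueness.

It also shows that the trajectory started from the origin at time $-k$, evaluated at time $0$, converges to $y_u^0$ in probability. These approximations are jointly measurable in $(u,\omega)$, and by dominated convergence they are locally Cauchy in product measure. After removing a null set from $\mathcal U_0$, we may therefore take $y_u^0(\omega)$ jointly measurable. By Fubini's theorem, for almost every $\omega$, the sequence $(y^k_u(\omega))$ satisfies (2) for a.e. $u$.

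**Step 2: increments depend weakly on $u$.** We claim that, for almost every $\omega$, each map $u\mapsto y_u^L-y_u^0$ is Lusin smooth, and

$$\frac1L\,D(y^L-y^0)(u)\longrightarrow0\qquad\text{for a.e. }u.\tag{15}$$

The increment $s_u=y_u^1-y_u^0=u-R_0(y_u^0)$ has mean zero. Fix $u_0\in\mathcal U_0$. By (14), $S(u)=s_u-s_{u_0}$ belongs to the Hilbert space $H$ of centered square-integrable random vectors.

By (14) and (F1), $S$ is continuous on $\mathcal U_0$, and $\mathcal U_0$ is the union of the relatively closed sets

$$\left\{u\in\mathcal U_0:\ \|S(u')-S(u)\|_H\le j\|u'-u\|\ \text{ for all }u'\in\mathcal U_0\text{ with }\|u'-u\|<1/j\right\},\quad j\in\mathbb N.$$

Cut the $j$-th set into countably many Borel pieces of diameter less than $1/j$. On such a piece $E$, the map $S$ is $j$-Lipschitz. Extend it from $E$ to $\mathbb R^n$ by (F2), and expand the extension as $\sum_ic_i(u)\phi_i$ in an orthonormal basis of $H$.

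Every truncated coefficient vector is $j$-Lipschitz, so $\sum_i\|\nabla c_i\|^2\le nj^2$ almost everywhere. The series therefore converges in $L^2(\mathbb P;W^{1,2}(B))$ for every ball $B$. For almost every $\omega$, its sum is a $W^{1,2}_{\mathrm{loc}}$ map of $u$ that equals $s_u(\omega)-s_{u_0}(\omega)$ a.e. on $E$.

By (F3), $u\mapsto s_u(\omega)$ is Lusin smooth, and on $E$ its derivative is

$$Q(u,\omega)=\sum_i\phi_i(\omega)\nabla c_i(u)^T .$$

For a.e. $u$, this random matrix is square-integrable and has mean zero. Since $D(y^L-y^0)=\sum_{k<L}Q(u,\theta^k\omega)$, the theorems of Birkhoff and Fubini give (15).

**Step 3: the path itself is Lusin smooth.** Fix a typical $\omega$. By Step 2, $\mathcal U$ is covered, up to a null set, by countably many measurable sets $E$ with the following property: for some $L$, the map

$$w(u)=y_u^L-y_u^0$$

is $(L/2)$-Lipschitz on $E$. To obtain them, take the sets where $w$ agrees with a $C^1$ map, and intersect them with rational balls on which the derivative of that map has norm below $L/2$. We discard those $u$ for which $(y_u^k(\omega))$ does not satisfy (2).

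Let $u,u'\in E$, $\Delta=u-u'$ and $e=y_u^0-y_{u'}^0$. With $K=L^2/a$, inequality (12) gives

$$\langle e,\Delta\rangle\ge-\tfrac12\|e\|\|\Delta\|-K\|\Delta\|^2 .$$

Put $C=2K+3$, $Y(u)=y_u^0+Cu$ and $\zeta=Y(u)-Y(u')=e+C\Delta$. Since $\|e\|\le\|\zeta\|+C\|\Delta\|$,

$$\|\zeta\|\|\Delta\|\ge\langle\zeta,\Delta\rangle\ge-\tfrac12\|\zeta\|\|\Delta\|+\tfrac32\|\Delta\|^2 .$$

Thus $\|Y(u)-Y(u')\|\ge\|u-u'\|$. By (F2), there is a Lipschitz map $\Psi$ on $\mathbb R^n$ with $\Psi(Y(u))=u$ on $E$.

Let $B_i$ be the sets given by (F4) for $\Psi$, and put $E_i=E\cap Y^{-1}(B_i)$. On each $E_i$, the map $Y$ is Lipschitz, and hence so is $u\mapsto y_u^0$. The rest of $E$ lies in $\Psi(\mathbb R^n\setminus\bigcup_iB_i)$, which is null. By (F2) and (F3), $u\mapsto y_u^0(\omega)$ is Lusin smooth.

**Step 4: linear regularity.** Keep $\omega$ fixed. Let $u\in E_i$ be a density point of $E_i$, and let $\Lambda$ be a Lipschitz constant of $y^0$ on $E_i$. We claim that, for the path $y_u$,

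$$\liminf_{d\to0}\ \|d\|^{-2}\sum_{k<L}\|g_k(d)\|^2>0.\tag{16}$$

Suppose not. Then $\sum_{k<L}\|g_k(d)\|=o(\|d\|)$ along some sequence $d\to0$. Let $x^k=y_u^k+d^k$ be the trajectory with parameter $u$ and $d^0=d$. As $I-g_k$ is nonexpansive,

$$\|d^{k+1}-d\|\le\|d^k-d\|+\|g_k(d)\|.$$

Hence $d^L-d=o(\|d\|)$.

Fix $\varepsilon>0$. Since $u$ is a density point, we can choose $u'\in E_i$ with $u'-u=\varepsilon d+o(\|d\|)$. Apply Lemma 6.1 to $(x^k)$ and $(y_{u'}^k)$. Here

$$e^0=d+y_u^0-y_{u'}^0,\qquad e^L-e^0=d^L-d+w(u)-w(u'),\qquad\Delta=-\varepsilon d+o(\|d\|).$$

Therefore

$$\|e^0-d\|\le(\Lambda\varepsilon+o(1))\|d\|,\qquad\|(e^L-e^0-L\Delta)-L\varepsilon d\|\le\left(\tfrac12L\varepsilon+o(1)\right)\|d\|.$$

Divide (12) by $\|d\|^2$ and pass to the limit:

$$\tfrac12L\varepsilon-\tfrac32\Lambda L\varepsilon^2\le\frac{L^3}a\varepsilon^2 .$$

This is false for small $\varepsilon$, which proves (16).

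Thus, for almost every $(u,\omega)$, (16) holds for some $L$. The condition is jointly measurable, since rational $d$ suffice. By Fubini's theorem, for a.e. $u$ it holds almost surely. One of the countably many triples $(L,\sigma,\delta)$ with rational $\sigma,\delta>0$ then satisfies (7) with positive probability. ∎

### Proof of Lemma 4.3

Fix a typical $\omega$. By Step 3 above, every map $u\mapsto y_u^k$ is Lusin smooth. On a set where it agrees with a $C^1$ map $f$, we have $y_u^{k+1}=T_k(f(u))+u$ almost everywhere.

Apply (F6) to each coordinate of $T_k$, along the images under $f$ of lines parallel to the axes. Each row of a matrix in $\partial T_k$ is a Clarke subgradient of the corresponding coordinate [6, Proposition 2.6.2]. By Fubini's theorem, for a.e. $u$ and all $k$,

$$Dy^{k+1}=B\,Dy^k+I\qquad\text{for every }B\in\partial T_k(y_u^k).\tag{17}$$

Fix such a $u$ that also satisfies (15), and take $L$ with $\|Dy^L-Dy^0\|<L$.

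By (3), every $B\in\partial T_k(x)$ satisfies $\|B\nu\|^2+a\|\nu-B\nu\|^2\le\|\nu\|^2$ for all $\nu$, because this condition on $B$ is closed and convex. Suppose that a product $B_{L-1}\cdots B_0$ with $B_k\in\partial T_k(y_u^k)$ has norm one. Then some unit vector $\nu$ satisfies $B_k\nu=\nu$ for all $k<L$. As $\|B_k\|\le1$, also $B_k^T\nu=\nu$. Now (17) gives

$$\nu^T(Dy^L-Dy^0)=L\nu^T,$$

which contradicts the choice of $L$.

All these products therefore have norm below one. Clarke Jacobians are compact-valued and upper semicontinuous. So the corresponding products along trajectories started in a small ball about $y_u^0$ have norm at most some $\kappa<1$. By the chain rule [6, Section 2.6], $x^0\mapsto x^L$ is $\kappa$-Lipschitz on that ball.

As in Step 4, Fubini's theorem and a countable choice of $(L,\delta,\kappa)$ complete the proof. ∎

### Proof of Theorem 2.5

Let $\varphi$ be the conjugate of $F$. An admissible $v$ satisfies $x_v\in\partial\varphi(v)$ and $\min F^v=-\varphi(v)$. Let $A_j$ be the set of admissible tilts that have a selection with $\mathbb E\|h_v\|^2\le j$. Almost every $v\in A_j$ has two properties:

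- By (F5), there is $C>0$ such that $\varphi(v')\le\varphi(v)+\langle x_v,v'-v\rangle+C\|v'-v\|^2$ for $v'$ near $v$.
- It is a density point of the closure of $A_j$, so $\mathrm{dist}_{A_j}(v+\eta)=o(\|\eta\|)$.

Fix such a $v$. For $v'\in A_j$, the subgradient inequality gives

$$F(z;\xi)-\langle v,z\rangle\ge F(x_{v'};\xi)-\langle h_{v'},x_{v'}\rangle+\langle h_{v'}-v,z\rangle .$$

Take Moreau envelopes and expectations. With $\beta=j+\|v\|^2$,

$$F_\mu^v(x)\ge-\varphi(v')+\langle v'-v,x\rangle-\beta\mu.$$

For $d=x-x_v$ and $v'$ near $v$, it follows that

$$F^v_\mu(x)-\min F^v+\beta\mu\ge\langle v'-v,d\rangle-C\|v'-v\|^2 .$$

Put $\eta=\varepsilon d/\max\{1,\|d\|\}$. For a sufficiently small $\varepsilon\le1/(9C)$, independent of $d$, there is $v'\in A_j$ with $\|v'-v-\eta\|\le\|\eta\|/2$. The right side is then at least

$$\tfrac12\|\eta\|\|d\|-\tfrac94C\|\eta\|^2\ge\tfrac14\|\eta\|\|d\|.$$

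This is (8) with $\sigma=\varepsilon/4$.

For the last assertion, let $\mu\le\mu_0$. Then

$$F^v_\mu(x)\ge F^v_{\mu_0}(x)=F_{\mu_0}(x+\mu_0v)-\langle v,x\rangle-\tfrac{\mu_0}2\|v\|^2 .$$

The growth hypothesis gives the quadratic bound outside a ball that does not depend on $\mu$. Inside that ball it follows from (8). ∎

## References

[1] G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 1999.

[2] J. Altschuler, K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*, 2023.

[3] H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29, 2019.

[4] P. Bianchi, W. Hachem, A. Salim. A constant step forward-backward algorithm involving random maximal monotone operators. *J. Convex Anal.* 26, 2019.

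[5] F. Browder, W. Petryshyn. The solution by iteration of nonlinear functional equations in Banach spaces. *Bull. Amer. Math. Soc.* 72, 1966.

[6] F. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[7] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.

[8] P. Diaconis, D. Freedman. Iterated random functions. *SIAM Rev.* 41, 1999.

[9] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

[10] D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[11] L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[12] H. Federer. *Geometric Measure Theory.* Springer, 1969.

[13] M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

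[14] N. Hermer, D. R. Luke, A. Sturm. Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. arXiv:2205.15897.

[15] N. Hermer, D. R. Luke, A. Sturm. Rates of convergence for chains of expansive Markov operators. arXiv:2206.05213.

[16] I. Merad, S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv:2306.11497.

[17] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22, 1976.

[18] I. Necoara, P. Richtárik, A. Pătraşcu. Randomized projection methods for convex feasibility problems: conditioning and convergence rates. arXiv:1801.04873.

[19] A. Nedić. Random projection algorithms for convex set intersection problems. *IEEE CDC*, 2010.

[20] A. Pătraşcu. New nonasymptotic convergence rates of stochastic proximal point algorithm for stochastic convex optimization. arXiv:1901.08663.

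[21] A. Pătraşcu, I. Necoara. Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization. arXiv:1706.06297.

[22] P. Richtárik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941.

[23] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.

[24] R. T. Rockafellar, R. Wets. *Variational Analysis.* Springer, 1998.
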